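# Computing Safety Margins Near Hyperbolic Recovery Boundaries: The Unstable Index Replaces the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safety margin of a disturbed system is the distance from a nominal parameter value to the nearest value at which recovery fails. Methods based on trajectory sensitivities compute it with few simulations even for large models, but their guarantees require the nearest failure to lie on a smooth sheet of the recovery boundary. We determine how many simulations the global margin requires, for discrete-time or sampled systems whose nominal value is near a hyperbolic, transversal boundary point with $k$ unstable directions. For $C^s$ systems with finitely many recurrent points on the boundary, $\epsilon^{-(k-1)/s}$ simulations, up to logarithmic factors, give the squared margin to accuracy $\epsilon$. This exponent is optimal in the discrete-time class, and it involves neither the number of states nor the number of parameters. For analytic flows whose boundary critical elements are equilibria, $O(\log^{2k+4}(1/\epsilon))$ simulations suffice. For chaotic hyperbolic boundaries of maps, the count is polynomial in $1/\epsilon$. Closeness to the boundary cannot be dropped: without it, $m$ parameters can force the exponent $(m-1)/s$ even when $k=1$.

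## I. Introduction

A power system may or may not return to its operating point after a fault, and the outcome depends on a large number of uncertain parameters. The values for which it returns to the desired stable equilibrium point (SEP) form the *recovery region*. The distance from a nominal value to the boundary of this region is the *safety margin*. Computing it is a global optimization problem over a set which can have corners, cusps and fractal structure.

Lyapunov and moment methods [4], [5], and methods which cover a set by simulated trajectories [6], give inner estimates of a region of attraction. Their cost grows rapidly with dimension when accuracy is required; see [7] for lower bounds on sampling-based reachability. Random sampling avoids this growth, but certifies a probability rather than a distance [8]. Adjoint optimization of minimal seeds in fluids is a local search [9]. Some hypothesis on the dynamics is unavoidable, since regions of attraction can be noncomputable [10].

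Fisher and Hiskens [2] locate the recovery boundary by driving the reciprocal of the trajectory sensitivities to zero. Their method treats a model with 312 states and 86 parameters in 39 iterations. Fisher [1] gives convergence guarantees for nominal values near the boundary, provided that the closest point lies on the stable manifold of an equilibrium with one unstable direction. Section III shows that this proviso can fail for an open set of nominal values. It leaves open whether sensitivities can find the global margin near the rest of the boundary, and what determines the cost of doing so.

We show that, near a hyperbolic and transversal boundary point, the cost is governed by the number $k$ of unstable directions. Theorem 1 gives an algorithm which never overestimates the margin and attains any prescribed accuracy. Its simulation count depends on bounds for smoothness, transversality, recovery time and the number of distinguishable trajectories, and not otherwise on the dimensions. Theorem 2 derives these bounds from hyperbolicity and transversality, including for chaotic boundaries. The closest point need not be unique or generic. Theorem 3 shows that the exponent obtained for finite recurrent sets is optimal, and that it reverts to the full parameter dimension far from the boundary. To our knowledge, no guarantee for the global margin with a dimension-independent exponent was previously available.

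The algorithm works with whole trajectories. In a tube of fixed width about one trajectory, all but $k$ degrees of freedom can be removed by strongly convex minimization, however long the trajectory is. A topological argument removes one more. The ingredients have precedents in continuation of orbit segments [11], shadowing through right inverses [12], the adjoint criterion for transversality [12], [13], and covering by trajectory tubes [14]. The closest result in spirit is Vavasis's bound for quadratic programs with few negative eigenvalues [15]. The lower bounds use the standard hidden-bump argument [16].

Section II gives background and Section III an example. Section IV states the results, Sections V and VI prove them, and Section VII concludes.

## II. Background

Let $p\in\mathbb R^m$ be the parameter and $x\in\mathbb R^n$ the state, with Euclidean norms $|\cdot|$. After the disturbance the system evolves by
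$$x_0(p)=y(p),\qquad x_{t+1}(p)=F(x_t(p),p).$$
For a differential equation, $F$ is the time-one map, or the period map under periodic forcing. The SEP $X^s_p$ is a hyperbolic attracting fixed point depending continuously on $p$. As in [1], the recovery region is the open set $R=\{p:x_t(p)\to X^s_p\}$.

Fix a nominal value $p_0\in R$ and a search radius $r_0\in(0,1]$. We wish to compute
$$r^*=\min\{r_0,\ \operatorname{dist}(p_0,\partial R)\}.$$
Let $\mathcal B\subset R$ be the open ball of radius $r^*$ about $p_0$.

A *simulation* is one evaluation of $(y,Dy)$ or of $(F,DF)$ at a point chosen by the algorithm. We count simulations. Arithmetic on their results is exact and is not counted.

Along a trajectory, put $A_t=\partial_xF(x_t,p)$ and $B_t=\partial_pF(x_t,p)$. The forced variational equation is
$$\xi_0=Dy(p)v+e_0,\qquad \xi_{t+1}=A_t\xi_t+B_tv+e_{t+1}.\tag{1}$$
For $e=0$ its solution is $\xi_t=\chi_tv$, where $\chi_t=dx_t/dp$ is the trajectory sensitivity. Let $E^s(x)$ and $E^u(x)$ be the spaces of vectors at $x$ which remain bounded under $\xi_{t+1}=A_t\xi_t$ in forward and backward time, respectively.

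An $\eta$-pseudo-orbit of a map is a sequence which follows the map up to an error $\eta$ at each step. A point is *chain recurrent* if it lies on a periodic $\eta$-pseudo-orbit for every $\eta>0$. We use the following standard facts.

**Proposition 1** ([12], [17, Sections 6.4 and 18.1]). *Let $\Lambda$ be a compact hyperbolic set of a diffeomorphism. There are $C,\eta_0>0$ and $\vartheta\in(0,1)$ such that the following hold for all diffeomorphisms sufficiently $C^1$ close to it near $\Lambda$.*

*(a) Along any half-orbit within $\eta_0$ of $\Lambda$, the variational equation has an exponential dichotomy.*

*(b) For $\eta\le\eta_0$, any $\eta$-pseudo-orbit within $\eta$ of $\Lambda$ stays within $C\eta$ of an orbit.*

*(c) Two orbits which stay within $\eta_0$ of $\Lambda$ and of each other for $|t|\le\tau$ are within $C\vartheta^\tau$ of each other at $t=0$.*

For $p^*\in\overline R$, let $X(p^*)$ be the set of limits of sequences $x_{t_i}(p_i)$ with $p_i\in\overline R$ and $p_i\to p^*$. This set is closed, and is forward invariant under $F(\cdot,p^*)$.

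**Definition 1.** Suppose each $F(\cdot,p)$ is a diffeomorphism. We call $p^*\in\overline R$ *transversal* if the trajectories of nearby points of $\overline R$ are uniformly bounded and:

- (i) the chain recurrent set $\Lambda(p^*)$ of $F(\cdot,p^*)$ restricted to $X(p^*)$ is hyperbolic;
- (ii) $E^s+E^u=\mathbb R^n$ along every two-sided orbit in $X(p^*)$;
- (iii) along the trajectory of $p^*$, for every $e_0$ there is a $v$ for which (1), with $e_t=0$ for $t\ge1$, has a bounded solution.

The *index* of $p^*$ is the codimension of $E^s(y(p^*))$.

Points of $R$ are transversal of index zero. For a flow whose boundary critical elements are equilibria, (i) and (ii) correspond to the usual conditions of [3], [4], and (iii) to [1, Assumption 1]. The index is then the number of unstable eigenvalues of the controlling equilibrium. Periodic orbits and horseshoes of maps are allowed. Periodic orbits of autonomous flows are excluded, since they are not hyperbolic for the time-one map.

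## III. Motivating Example

Take $y(p)=p$ and
$$\dot x_1=x_1(1-|x|^2)-x_2^2,\qquad \dot x_2=x_2(1-|x|^2)+x_1x_2.$$
In polar coordinates, $\dot\varrho=\varrho(1-\varrho^2)$ and $\dot\theta=\varrho\sin\theta$. There is a source at the origin, a saddle at $(1,0)$, and an SEP at $(-1,0)$. The recovery boundary is the ray $\{p_1\ge0,\ p_2=0\}$.

Every point of the ray except its tip converges to the saddle. Yet the tip is the closest point for every nominal value in the open left half-plane. Thus a property of almost every boundary point need not hold at the closest point for almost every nominal value, and the condition on the closest point in [1, Theorem 5] can fail on an open set. The tip is a transversal point of index two, so the results below apply to it.

## IV. Main Results

### A. Assumptions

We allow some parameters to be known to have weak influence. Write $p=(p',p'')\in\mathbb R^j\times\mathbb R^{m-j}$, let $P_0=\mathbb R^j\times\{0\}$, fix $\gamma\in(0,1]$, and put
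$$|p|_\gamma^2=|p'|^2+\gamma^2|p''|^2.$$
Pairs $(x,p)$ carry the norm $\max\{|x|,|p|_\gamma\}$. The main case is $j=0$ and $\gamma=1$, in which all parameters are treated alike.

The algorithm is given $j,\gamma$, constants $L,\Gamma\ge3$, integers $s\ge2$ and $1\le d\le m$, and a set $U\subset\mathbb R^n\times\mathbb R^m$.

**Assumption 1.** The maps $y$ and $F$ are $C^s$. In the norms above, their derivatives of orders $1,\dots,s$ have operator norm at most $L$ on the unit balls about $p$ and $(x_t(p),p)$, respectively, for all $p\in\overline{\mathcal B}$ and $t\ge0$. In the *analytic case*, they extend holomorphically to the corresponding complex balls, where these bounds hold with $s=2$.

**Assumption 2.** For every $p\in\mathcal B$ and $T\ge0$, there are a subspace $N\supset P_0$ of dimension at most $d$ and a linear map
$$\mathcal G:(e_0,\dots,e_T)\mapsto(v,\xi_0,\dots,\xi_T)$$
which solves (1) with $v\in N$ and $|v|,|\xi_t|\le\Gamma\max_i|e_i|$.

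**Remark 1.** Assumption 2 says that adjusting $d$ combinations of parameters keeps the response to a small forcing small. The combinations may depend on $p$ and $T$, and they are not given to the algorithm.

**Assumption 3.** From every pair $(x,p)$ within distance $1/\Gamma$ of $U$, the system converges to $X^s_p$. For every $p\in\mathcal B$,
$$(x_t(p),p)\in U\quad\text{whenever}\quad t\ge\Gamma\log\frac{\Gamma}{r^*-|p-p_0|}.$$

**Remark 2.** Nothing is assumed about the eventual behavior of trajectories with parameters outside $\overline{\mathcal B}$.

Write $z_T(p)=(p,x_0(p),\dots,x_T(p))$, and define
$$\|(p,x_0,\dots,x_T)\|=\max\{|p|_\gamma,|x_0|,\dots,|x_T|\},\qquad \delta_T(p,q)=\|z_T(p)-z_T(q)\|.$$
Given $\rho>0$, a set of parameters is *$T$-separated* if its distinct points satisfy $\delta_T\ge\rho/2$. A *trajectory count* is a nondecreasing function $\nu$ such that every $T$-separated subset of $\mathcal B$ has at most $\nu(T)$ elements.

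### B. The Algorithm and Its Guarantee

The algorithm bisects on $r^2$, using the following test of a radius $r\le r_0$ with tolerance $\epsilon\le r^2$. The constant $\rho$ and the refinement in step 4 are specified in Section V.

The initial candidates form a $\rho/(8L)$-net of the closed ball of radius $r$ about $p_0$ in $p_0+P_0$. For $T=0,\dots,\lceil\Gamma\log(2\Gamma/\epsilon)\rceil$:

1. Simulate the candidates to time $T$, and keep a maximal $T$-separated subset. If a count $\nu$ is supplied and more than $\nu(T)$ points are kept, answer *no*.
2. Delete each $q$ with $(x_T(q),q)\in U$. If no point remains, answer *yes*.
3. For each remaining $q$, find $N$ and $\mathcal G$ as in Assumption 2 from the matrices already simulated. If they do not exist, answer *no*.
4. Refine each remaining $q$: divide the tube about its trajectory into a fixed number of cells, and search the boundary of each cell for the parameter $q'$ closest to $p_0$. The new candidates are $p_0$ and those $q'$ with $|q'-p_0|^2\le r^2+\epsilon$.

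Every subroutine runs for a prescribed number of steps. The test also answers *no* if a subroutine cannot be carried out, or if the loop ends.

**Theorem 1.** *There are $\rho,c,C>0$, depending only on $L,\Gamma,d,s$, with the following property. Suppose Assumptions 1–3 hold and*
$$\gamma^2r_0\le c.\tag{2}$$
*For every $\epsilon\in(0,1/2]$, the algorithm returns $\hat r\ge0$ with*
$$\hat r^2\le(r^*)^2\le\hat r^2+\epsilon\tag{3}$$
*using at most $\epsilon^{-C}$ simulations. If a trajectory count $\nu$ is supplied and $\ell=\log(2/\epsilon)$, it uses at most*
$$C\,\nu(C\ell)\,\ell^5\,\epsilon^{-(d-1)/s}$$
*simulations, and at most $C\,\nu(C\ell)\,\ell^{d+4}$ in the analytic case.*

**Remark 3.** Condition (2) holds if the search radius is small. It also holds with $r_0=1$ if all but $j$ parameters are sufficiently weak. It is no restriction when $j=m$, since $\gamma$ is then arbitrary. Note that (3) gives $0\le r^*-\hat r\le\epsilon/r^*$.

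### C. Hyperbolic Recovery Boundaries

**Theorem 2.** *Let $y$ and $F$ be $C^s$ or analytic, with each $F(\cdot,p)$ a diffeomorphism. Let $J\subset\overline R$ be a compact set of transversal points of index at most $k$, where $k\ge1$. Fix $j$ and $\gamma$. Then there are a neighborhood $J'$ of $J$ and data $L,\Gamma,U$ such that Assumptions 1–3 hold with $d=\min\{j+k,m\}$ whenever $\overline{\mathcal B}\subset J'$.*

*If $\Lambda(p^*)$ is finite for every $p^*\in J$, there is a polynomial trajectory count. If also $F$ is the time-one map of an autonomous flow, its degree can be taken to be $k$.*

Take $J=\{p^*\}$, $j=0$ and $\gamma=1$, and then choose $r_0$ small. For $p_0$ within $r_0$ of $p^*\in\partial R$, the number $r^*$ is the untruncated safety margin. This gives the following.

**Corollary 1.** *For a system as in Theorem 2, let $p^*\in\partial R$ be transversal of index $k\ge1$. Uniformly over all $p_0\in R$ near $p^*$, the safety margin can be computed to accuracy (3) with polynomially many simulations in $1/\epsilon$. If $\Lambda(p^*)$ is finite, then*
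$$\epsilon^{-(k-1)/s}\log^{O(1)}(2/\epsilon)$$
*simulations suffice. If in addition the system is an analytic autonomous flow, then $O(\log^{2k+4}(2/\epsilon))$ suffice.*

The choice $J=\overline{\mathcal B}$ and $j=m$ removes the closeness requirement. It gives the exponent $(m-1)/s$ whenever the closest points are transversal with finite recurrent sets.

### D. Optimality

**Theorem 3.** *Fix $s\ge2$. Consider algorithms which achieve (3) with probability at least $2/3$ for every system satisfying Assumptions 1–3 with the given data.*

*(a) Let $m=n=d\ge2$, $j=0$ and $\gamma=1$. There are data $L,\Gamma,U$ and a linear count $\nu$ such that, for every $r_0\in(0,1]$, any such algorithm needs $\Omega(\epsilon^{-(d-1)/s})$ simulations in the worst case as $\epsilon\to0$.*

*(b) Let $n=d=1$, $j=0$ and $\gamma=r_0=1$. There are $L,\Gamma,U$ and $c'>0$, independent of $m\ge2$, such that for $\epsilon\le c'$ any such algorithm needs at least $(c'/\epsilon)^{(m-1)/s}$ simulations in the worst case.*

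Part (a) shows that the exponent $(d-1)/s$ is optimal however small the search radius is. Part (b) shows that (2) cannot be omitted.

## V. Proof of Theorem 1

Translate so that $p_0=0$, and put $K=5L\Gamma$. In this section, $C$ denotes constants depending only on $L,\Gamma,d,s$.

For $z=(p,x_0,\dots,x_T)$, define
$$\mathcal F(z)=\big(x_0-y(p),\ x_1-F(x_0,p),\ \dots,\ x_T-F(x_{T-1},p)\big),$$
and give the target space the norm $\max_t|e_t|$. The zeros of $\mathcal F$ are exactly the trajectories $z_T(p)$.

In Lemmas 1–4, fix $T$, a radius $r\le r_0$, and a parameter $q$ such that $|q|\le2r$ and $\delta_T(q,p)\le1/2$ for some $p\in\overline{\mathcal B}$. Suppose $N$ and $\mathcal G$ as in Assumption 2 exist at $q$, and enlarge $N$ to dimension $d$. Write
$$\bar z=z_T(q),\qquad \mathcal L=D\mathcal F(\bar z),\qquad \zeta(v)=(v,\chi_0v,\dots,\chi_Tv).$$
Then $\mathcal L\mathcal G=I$ and $\ker\mathcal L=\zeta(\mathbb R^m)$. Let $\mathcal G_p$ be the parameter component of $\mathcal G$. Within distance $1/2$ of $\bar z$, we have $\|D\mathcal F\|\le2L$ and $\|D^i\mathcal F\|\le L$ for $2\le i\le s$.

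**Lemma 1.** *If $\|b-\bar z\|\le K^{-2}$, there is a unique $e(b)$ of norm at most $4LK^{-2}$ for which $\Psi(b)=b+\mathcal Ge(b)$ is a trajectory. The map $\Psi$ fixes $\bar z$ and is $K$-Lipschitz. The derivatives of $e$ through order $s$ are bounded by $C$. Both $e(b)$ and $De(b)$ can be computed to accuracy $C2^{-i}$ with $(i+1)(T+1)$ simulations.*

*Proof.* For $\|e\|\le4LK^{-2}$, the point $b+\mathcal Ge$ is within $1/K$ of $\bar z$. The map
$$\Theta(e)=e-\mathcal F(b+\mathcal Ge)$$
has derivative $(\mathcal L-D\mathcal F)\mathcal G$, whose norm is at most $L\Gamma/K=1/5$. Also $\|\Theta(0)\|\le2LK^{-2}$. Hence $\Theta$ is a contraction of this ball, and $e(b)$ is its fixed point.

The implicit function theorem gives
$$De=-(D\mathcal F\,\mathcal G)^{-1}D\mathcal F,$$
evaluated at $\Psi(b)$, where the inverse has norm at most $5/4$. So $\|De\|\le4L$ and $\|D\Psi\|\le K$. Differentiating this formula bounds the higher derivatives. The last claim follows by iterating $\Theta$ and evaluating the same formula at the result. ∎

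Let $M=M(L,\Gamma)\ge1$ bound the second derivative of $b\mapsto\mathcal G_pe(b)$, with values measured in the Euclidean norm. Set
$$\rho_1=\frac1{8K^2M},\qquad \rho=\frac{\rho_1}{16K^2d},\qquad c=\Big(\frac{\rho}{64KL}\Big)^2.$$
Since $r\le r_0\le1$, condition (2) gives
$$\gamma r\le\frac{\rho}{64KL}.\tag{4}$$

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $N$ and $N^\perp$. Since $P_0\subset N$, we have $|\Pi v|_\gamma\le|v|_\gamma$ for all $v$, and $|w|_\gamma=\gamma|w|$ for $w\in N^\perp$.

Give $N$ the norm
$$|v|_*=\max\{\|\zeta(v)\|/\rho,\ |v|\}.$$
By Auerbach's lemma, there is a basis $v_1,\dots,v_d$ of unit vectors in which every coordinate of $v$ is at most $|v|_*$ in modulus. Put $Sa=K\sum_ia_iv_i$ and $Q=[-1,1]^d$. For $|a|_\infty\le2$, and $w\in N^\perp$ with $\gamma|w|\le\rho_1$, define
$$b(a,w)=\bar z+\zeta(Sa)+(w-\Pi^\perp q,0).$$
Then
$$\|b(a,w)-\bar z\|\le3Kd\rho+\gamma|w|\le2\rho_1<K^{-2}.\tag{5}$$
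The parameter of the trajectory $\Psi(b(a,w))$ is
$$\pi(a,w)=\Pi q+Sa+w+\mathcal G_pe(b(a,w)).\tag{6}$$

**Lemma 2.** *We have $\Pi^\perp\pi(a,w)=w$ and*
$$\delta_T\big(\pi(a,w),\pi(a',w')\big)\le K^2d\rho\,|a-a'|_\infty+K\gamma|w-w'|.\tag{7}$$
*On the interior of its domain, $\pi$ is a homeomorphism onto an open subset of $\mathbb R^m$. Every $p$ with $|p|\le r$ and $\delta_T(p,q)\le\rho$ equals $\pi(a,\Pi^\perp p)$ for some $a\in Q$.*

*Proof.* The first two claims follow from (6) and Lemma 1. For a parameter $p$, put
$$\Delta=z_T(p)-\bar z-(\Pi^\perp(p-q),0).$$
If $p=\pi(a,w)$, then $w=\Pi^\perp p$ and $\zeta(Sa)=\Delta-\mathcal G\mathcal L\Delta$. So $\pi$ is injective, and invariance of domain gives the third claim.

Now let $|p|\le r$ and $\delta_T(p,q)\le\rho$. Then $\|\Delta\|\le\rho$, and $e=\mathcal L\Delta$ has norm at most $2L\rho$. The vector $\Delta-\mathcal Ge$ lies in $\ker\mathcal L$ and has its parameter component in $N$. It therefore equals $\zeta(v)$ for some $v\in N$, with
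$$\|\zeta(v)\|\le(1+2L\Gamma)\rho,\qquad |v|\le3+2L\Gamma\rho.$$
Thus $|v|_*\le K$, so $v=Sa$ with $a\in Q$. Since $z_T(p)=b(a,\Pi^\perp p)+\mathcal Ge$, uniqueness in Lemma 1 completes the proof. ∎

The next lemma removes the $m-d$ variables $w$.

**Lemma 3.** *For $|a|_\infty<2$, the function $w\mapsto|\pi(a,w)|^2$ has a unique minimizer $w(a)$. The function*
$$\varphi(a)=|\pi(a,w(a))|^2$$
*has $C^s$ norm at most $C$ on $Q$. In the analytic case it extends holomorphically, with bound $C$, to the complex $1/C$-neighborhood of $Q$. The point $\pi(a,w(a))$ can be computed to accuracy $\eta\le1/2$ with $C(T+1)\log^2(1/\eta)$ simulations.*

*Proof.* Since $\gamma|v|\le|v|_\gamma$, Lemma 1 gives
$$\gamma|\pi(a,w)|\le2\gamma r+K\|b(a,w)-\bar z\|.$$
By (4) and (5), this is at most $3K\rho_1$ on the whole domain, and at most $\rho_1/4$ when $w=0$.

By (6), $|v|\le|\partial_w\pi\,v|\le K|v|$ and $\|\partial_w^2\pi\|\le M\gamma^2$. Hence $|\pi|\,\|\partial_w^2\pi\|\le3KM\rho_1\le3/8$, and
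$$I\preceq\partial_w^2|\pi|^2\preceq(2K^2+1)I.\tag{8}$$
So the minimizer is unique. It satisfies
$$|w(a)|\le|\pi(a,w(a))|\le|\pi(a,0)|\le\min\{C,\ \rho_1/(4\gamma)\},$$
where the bound $C$ comes from (6) and $|Sa|\le2Kd$. In particular, the minimizer is interior.

Near $(a,w(a))$, the derivatives of $|\pi|^2$ through order $s$ are bounded by $C$. Applying the implicit function theorem to $\partial_w|\pi|^2=0$, and using (8), bounds the derivatives of $w(a)$ through order $s-1$. Since $D\varphi(a)=(\partial_a|\pi|^2)(a,w(a))$, the bound on $\varphi$ follows.

In the analytic case, extend $|\pi|^2$ as a complex bilinear expression. The equations for $e$ and for $w(a)$ are then holomorphic and bounded on balls of radius $1/C$ about their real solutions, and their linearizations have inverses bounded by $C$. The holomorphic implicit function theorem gives the extension.

Finally, by (8), projected gradient descent in $w$ with step $1/(2K^2+1)$ contracts at a rate depending only on $K$. Starting at zero, it reaches accuracy $\eta/C$ in $C\log(1/\eta)$ steps if the gradients are accurate to a sufficiently small constant multiple of $\eta$. Lemma 1 supplies each gradient with $C(T+1)\log(1/\eta)$ simulations. ∎

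We can now specify the *refinement* of $q$. Divide $Q$ into $\lceil32K^2dL\rceil^d$ equal cubes. For each such cube $Q'$, find $a\in\partial Q'$ with
$$\varphi(a)\le\min_{\partial Q'}\varphi+\epsilon/2,$$
and output a point $q'$ within $\frac18\min\{\epsilon,\rho L^{-T-2}\}$ of $\pi(a,w(a))$.

**Lemma 4.** *Let $\epsilon\le r^2$ and $T\le C\ell$. The refinement can be performed with $C\ell^3\epsilon^{-(d-1)/s}$ simulations, or $C\ell^{d+2}$ in the analytic case. If $|p|\le r$ and $\delta_T(p,q)\le\rho$, then some $q'$, which is either an output or zero, satisfies*
$$|q'|^2\le r^2+\epsilon,\qquad \delta_{T+1}(p,q')\le\rho/4.$$

*Proof.* The faces of $Q'$ have dimension $d-1$. By Lemma 3, piecewise polynomial interpolation at $C\epsilon^{-(d-1)/s}$ points approximates $\varphi$ on them to within $\epsilon/4$. In the analytic case, tensor Chebyshev interpolation at $C\ell^{d-1}$ points does so. In both cases, values accurate to $\epsilon^2/C$ suffice. A minimizer of the interpolant is a suitable $a$. Each value, and each output, costs $C\ell^3$ simulations.

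By Lemma 2, $p$ belongs to a compact set
$$Z=\{\pi(a,w):a\in Q',\ |w|\le r\}$$
for one of the cubes $Q'$. By (4) and (7),
$$\delta_T(p,\pi(a,w))\le\frac{\rho}{8L}\quad\text{for all }a\in Q',\ |w|\le2r.\tag{9}$$
Also $\delta_{T+1}\le L\delta_T$ for the trajectories in question. So if $0\in Z$, we may take $q'=0$.

Otherwise, let $\theta\in(0,1]$ be the least nonnegative number with $\theta p\in Z$. The $a$-coordinate of $\theta p$ must lie on $\partial Q'$. Indeed, if it were interior, Lemma 2 would give $\theta'p\in Z$ for slightly smaller $\theta'$, because the $w$-coordinate $\theta'\Pi^\perp p$ still has norm at most $r$.

Therefore $\min_{\partial Q'}\varphi\le r^2$. The selected point $a$ has $\varphi(a)\le r^2+\epsilon/2$, so $|w(a)|\le2r$ and (9) applies. Replacing $\pi(a,w(a))$ by $q'$ increases the squared norm by at most $\epsilon/2$. It changes the trajectory up to time $T$ by at most $L^{T+1}\cdot\rho L^{-T-2}/8=\rho/(8L)$. Both claims follow. ∎

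*Proof of Theorem 1.* We first show that the test never answers *yes* when $r>r^*$. In that case $r^*<r_0$, so there is $p^*\notin R$ with $|p^*|=r^*$. We claim that, at each time $T$ reached by the test, some candidate is within $\rho/4$ of $p^*$ in the metric $\delta_T$.

For $T=0$, this follows from (4) and the choice of the initial net. Suppose it holds at time $T$. After step 1, some retained point $q$ satisfies $\delta_T(p^*,q)\le\rho$. Since $\rho\le1/\Gamma$ and $p^*\notin R$, Assumption 3 shows that $q$ is not deleted in step 2. Every candidate has norm at most $2r$. So, unless the test answers *no*, Lemma 4 applies to $q$ and gives the claim at time $T+1$. The list therefore never becomes empty.

Next, the test answers *yes* when $r^2+2\epsilon\le(r^*)^2$. All candidates then lie in $\mathcal B$ and satisfy $r^*-|q|\ge\epsilon/2$. Steps 1 and 3 never answer *no*, and all refinements can be carried out. By Assumption 3, step 2 deletes every point at the last time, if the test has not already answered *yes*.

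To obtain (3), start with the interval $[0,r_0^2]$, and test its midpoint $r^2$ with tolerance $\epsilon/8$. After *yes*, move the lower endpoint to $r^2$. After *no*, move the upper endpoint to $r^2+\epsilon/4$. The interval always contains $(r^*)^2$, and while its length exceeds $\epsilon$, each test leaves at most $3/4$ of it. Once the length is at most $\epsilon$, return the square root of the lower endpoint.

There are at most $C\ell$ tests, each with at most $C\ell$ times and at most $\nu(C\ell)$ refinements per time. Lemma 4 gives the bounds involving $\nu$. Even without $\nu$, the initial list has at most $C$ points, and its size grows by a factor at most $C$ per step. The total cost is then at most $\epsilon^{-C}$. ∎

## VI. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The norm $|\cdot|_\gamma$ is equivalent to the Euclidean norm, so we may use the latter. Assumption 1 follows from boundedness of the trajectories, with one qualification in the analytic case. There, compactness gives holomorphic extensions only to balls of some radius $\sigma>0$. We change the units of $x$ and $p$ by the factor $1/\sigma$ to obtain radius one, and the analytic assertions of Theorem 2 are understood in these units. This affects only the constants in Corollary 1.

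Let $U$ be the union of the forward images of a small neighborhood of $\{(X^s_p,p):p\in J\}$. It is forward invariant, and all pairs sufficiently near it recover. By compactness of $J$, it suffices to prove the remaining bounds for $p\in\overline R$ near one point $p^*\in J$. Write $X=X(p^*)$ and $\Lambda=\Lambda(p^*)$. Constants may now depend on the system.

**Step 1: time away from $\Lambda$.** For every open neighborhood $O$ of $\Lambda$, there is an integer $b$ such that every orbit in $X$, and the trajectory of every $p\in\overline R$ near $p^*$, spends at most $b$ times outside $O$.

Otherwise, by compactness, there are orbit segments whose parameters tend to $p^*$ and whose two endpoints converge to the same point outside $O$. These segments approach $X$ uniformly. Replacing their points by nearest points of $X$ shows that the common limit is chain recurrent in $X$, which is a contradiction.

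In particular, orbits in $X$ converge to $\Lambda$ in each direction in which they are defined. By Proposition 1(a), vectors in $E^s$ decay forward and vectors in $E^u$ decay backward. A bounded solution of the adjoint equation
$$\lambda_t=A_t^{\mathsf T}\lambda_{t+1}\tag{10}$$
along a two-sided orbit in $X$ therefore annihilates both spaces. By (ii), it is zero.

**Step 2: the right inverse.** Call a sequence $(p,x_0,x_1,\dots)$ *$\eta$-admissible* if $|p-p^*|\le\eta$, each $x_t$ is within $\eta$ of $X$, and each component of its residual $\mathcal F$ has norm at most $\eta$. The trajectories of points of $\overline R$ sufficiently near $p^*$ are $\eta$-admissible.

For some $\tau_0$ and all small $\eta$, solutions of (10) along admissible sequences satisfy
$$|\lambda_t|\le\tfrac12\max_{|i-t|\le\tau_0}|\lambda_i|\qquad(t\ge\tau_0).$$
If not, normalize $|\lambda_t|=1$, shift $t$ to zero, and let $\tau_0\to\infty$ and $\eta\to0$. A subsequence converges to a nonzero bounded solution along a two-sided orbit in $X$, contrary to Step 1.

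Take $\tau$ large and $t\ge\tau$. Starting at $t$, move repeatedly by at most $\tau_0$ to an index where $|\lambda|$ is at least twice as large, until within $\tau_0$ of $t-\tau$ or $t+\tau$. This takes at least $\tau/\tau_0-1$ moves. Since $A_i$ and $A_i^{-1}$ are bounded, we can fix $\tau$ so that
$$|\lambda_t|\le\tfrac14\big(|\lambda_{t-\tau}|+|\lambda_{t+\tau}|\big).$$

Now let $\lambda$ be any finitely supported sequence, and put
$$f_t=\lambda_t-A_t^{\mathsf T}\lambda_{t+1},\qquad g(\lambda)=Dy^{\mathsf T}\lambda_0+\sum_{t\ge0}B_t^{\mathsf T}\lambda_{t+1}.$$
Compare $\lambda$ with the solution of (10) which agrees with it at time $t$. This gives the preceding inequality with the added term $C\sum_{|i-t|\le\tau}|f_i|$. Summing over $t$ and iterating yields
$$\sum_{t\ge i\tau}|\lambda_t|\le2^{-i}\|\lambda\|_1+C\|f\|_1\qquad(i\ge0).\tag{11}$$

Along the trajectory of $p^*$, the summable solutions of (10) annihilate $E^s(y(p^*))$, so they form a space of dimension at most $k$. Let $N$ be its image under $g$. Pairing such a solution with the bounded solution in (iii) gives $\lambda_0\cdot e_0+g(\lambda)\cdot v=0$. As $e_0$ is arbitrary, $g$ is injective on this space.

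We claim that, for small $\eta$ and all finitely supported $\lambda$,
$$\|\lambda\|_1\le C\big(|\Pi g(\lambda)|+\|f\|_1\big),\tag{12}$$
where $\Pi$ projects onto $N$. Otherwise there is a sequence of counterexamples with $\eta\to0$, $\|\lambda\|_1=1$, and both terms on the right tending to zero. By (11), a subsequence converges in $\ell^1$. Its limit is a nonzero summable solution of (10) along the trajectory of $p^*$, with $g(\lambda)=\Pi g(\lambda)=0$. This contradicts injectivity.

For any horizon $T$, the adjoint of $D\mathcal F$ restricted to $N\times(\mathbb R^n)^{T+1}$ is $\lambda\mapsto(-\Pi g(\lambda),f)$. By duality, (12) says that every $e$ has a preimage of norm at most $C\|e\|$. The kernel has dimension $\dim N\le k$. By Auerbach's lemma and the Hahn–Banach theorem, there is a projection onto it of norm at most $k$. Subtracting this projection from a preimage defines a linear right inverse of norm at most $(1+k)C$. Replacing $N$ by $N+P_0$ proves Assumption 2.

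**Step 3: recovery time.** Suppose $p\in\overline R$ is near $p^*$ and $(x_T(p),p)\notin U$, with $T$ large. The set $\Lambda'=\Lambda\setminus\{X^s_{p^*}\}$ is compact and invariant. Fix $\eta'$ much smaller than $\eta$, $\eta_0$, and the size of the neighborhood defining $U$. By Step 1, the trajectory stays within $\eta'$ of $\Lambda'$ on an interval of length at least $T/C$.

Continue this segment by an orbit in $\Lambda'$, and apply Proposition 1(b). We obtain an orbit of $F(\cdot,p)$ which follows the segment and then stays within $C\eta'$ of $\Lambda'$ forever. By Proposition 1(c), it is within $Ce^{-T/C}$ of the original trajectory at the middle of the interval. Switching to it there gives an $\eta$-admissible sequence $z$ with residual at most $Ce^{-T/C}$.

On each finite horizon, use the right inverse from Step 2. The map $e\mapsto e-\mathcal F(z+\mathcal Ge)$ is a contraction of a ball whose radius is twice this residual bound. It produces a trajectory within $Ce^{-T/C}$ of $z$. Letting the horizon grow, and passing to a subsequence, gives a parameter $\tilde p$ whose trajectory eventually stays near $\Lambda'$. Thus $\tilde p\notin R$, and
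$$r^*-|p-p_0|\le|p-\tilde p|\le Ce^{-T/C}.$$
Assumption 3 follows after enlarging $\Gamma$.

**Step 4: counting trajectories.** Suppose $\Lambda$ is finite. Take $O$ to be a union of disjoint balls of radius less than $\rho/8$ about its points. Choose them so small that consecutive points of a trajectory in $O$ follow the dynamics on $\Lambda$. Restrict $p$ to a neighborhood of $p^*$ of diameter less than $\rho/4$.

Call a maximal run of times in $O$ a *stay*. By Step 1, there are at most $b+1$ stays and at most $b$ other times. Up to an error less than $\rho/2$, a trajectory on $[0,T]$ is determined by the lengths of its stays and by boundedly many other choices. This gives a polynomial count.

For a flow, the points of $\Lambda$ are equilibria. Along a nonconstant connecting orbit, the vector field lies in $E^s\cap E^u$. By (ii), the number of unstable eigenvalues therefore strictly decreases along each connection in $X$.

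We claim that, for some $b'$ and all $p\in\overline R$ near $p^*$, at most $k$ finite stays are longer than $b'$. Otherwise, take a sequence of counterexamples with $p\to p^*$, in which each stay has either bounded length or length tending to infinity. The first unbounded stay is near the limit of the trajectory of $p^*$, which has index at most $k$. The bounded passages after successive finite unbounded stays converge to a chain of at least $k+1$ nonconstant connecting orbits. The index cannot decrease that many times. Hence only $k$ lengths can be large, and the count is at most $C(T+1)^k$. ∎

*Proof of Theorem 3.* Suppose a base system has $M'$ perturbations with disjoint supports, each of which lowers $(r^*)^2$ by at least $2\epsilon$. If an algorithm makes at most $M'/4$ simulations, then on the base system it touches some one of these supports with probability at most $1/4$. No answer satisfies (3) for both the base system and that perturbation. The algorithm therefore cannot succeed on both with probability $2/3$. It remains to construct such families with uniform data.

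Let $f$ be a smooth, odd, increasing diffeomorphism of $\mathbb R$ with exactly three fixed points $0,\pm1$. Choose it so that $f(x)=2x$ for $|x|\le1/4$ and $f'(x)=1/2$ for $|x|\ge1$. An orbit starting at $x_0\in(0,1]$ has three properties.

- It reaches $[1/2,1]$ within $\log_2(1/x_0)+O(1)$ steps.
- Its forced variational equation has a uniformly bounded linear solution operator, if the initial value is free. To construct it, set $\xi_t=0$ at the first time when $x_t\ge1/8$, or at $T$ if that is earlier, and solve in both directions.
- To any fixed accuracy, it is determined by that first time and one of boundedly many approximate values.

Let $U$ be the set on which all state coordinates lie in $[1/2,3/2]$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $[-1,1]$. The bumps
$$\beta(u)=h^s\omega(|u-u_0|/h)$$
have derivatives through order $s$ bounded independently of $h\le1$ and of the dimension.

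**Part (b).** Take $F=f$, $p_0=0$, and $y(p)=\frac14-|p|^2-\beta(p)$, where either $\beta=0$ or $|u_0|=1/2$. Recovery is equivalent to $y(p)>0$. For small $h$, a bump lowers $(r^*)^2$ from $1/4$ to at most $1/4-h^s$. The sphere carries at least $(c_0/h)^{m-1}$ bumps with disjoint supports, for an absolute constant $c_0>0$.

Wherever $0\le y\le1/8$, we have $|Dy|\ge1/4$. There, a bounded parameter change along the gradient supplies the required initial value in (1). Where $y>1/8$, take $v=0$ and solve forward. This proves Assumption 2 with $d=1$. Following the negative gradient gives $r^*-|p|\le4y(p)$ when $0<y(p)\le1/8$, which proves Assumption 3. Assumption 1 is immediate, and all constants are independent of $m$. Taking $h^s=2\epsilon$ proves (b).

**Part (a).** Write $x=(x^1,\bar x)\in\mathbb R\times\mathbb R^{d-1}$. Put $\bar x_*=(1/8,\dots,1/8)$ and $a_0=1/128$, and let $D$ be the ball of radius $1/32$ about $(0,\bar x_*)$. Multiply
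$$a_0-\sqrt{a_0^2-|\bar x-\bar x_*|^2}$$
by a cutoff with small support which equals one near $\bar x_*$, and call the result $g(\bar x)$. Let $\beta$ be zero, or a bump supported where this cutoff equals one. Define
$$H(x)=\big(x^1-(g+\beta)(\bar x)\,\omega(64x^1),\ \bar x\big),\qquad F=(f\times\dots\times f)\circ H,\qquad y(p)=p.$$
For a small enough cutoff and small $h$, the map $H$ is a diffeomorphism, equals the identity outside $D$, and satisfies $\partial_1H^1\ge1/2$.

An orbit starting in $D$ never returns to $D$. It converges to the SEP $(1,\dots,1)$ exactly when $x^1>(g+\beta)(\bar x)$. Choose $i$ with $2^{-i}a_0\le r_0$, and let $p_0=2^{-i}(a_0,\bar x_*)$. For $p\in2^{-i}D$ and $t\le i$, we have $x_t(p)=2^tp$. So $r^*=2^{-i}a_0$ when $\beta=0$, and each bump lowers $(r^*)^2$ by at least $4^{-i}a_0h^s$. There are $\Omega(h^{-(d-1)})$ bumps with disjoint supports.

To verify Assumption 2, use the scalar solution operators from time $i+1$ on, or start from $\xi_T=0$ if $T\le i$. Continue backward through one bounded inverse matrix and then through factors of $1/2$, and choose $v$ to match the initial value.

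For $p\in\mathcal B$, the first coordinate of $x_{i+1}(p)$ is at least $2^i(r^*-|p-p_0|)$, and the others are at least $3/16$. This gives Assumption 3. Only the first coordinate can linger near zero after time $i$, so the trajectory count is linear. All these bounds, and those of Assumption 1, are independent of $i$ and $h$. Taking $4^{-i}a_0h^s=2\epsilon$ proves (a). ∎

## VII. Conclusion

Near a hyperbolic and transversal point of the recovery boundary, trajectory sensitivities reduce the computation of the global safety margin to smooth minimizations in $k-1$ variables, where $k$ is the unstable index. For $C^s$ systems with a finite recurrent set, this gives the exponent $(k-1)/s$, which is optimal for maps. For analytic systems the count is then polylogarithmic. Far from the boundary, the full parameter dimension can be unavoidable.

The results count simulations rather than arithmetic operations, and the algorithm takes the bounds in Assumptions 1–3 as input. Two questions remain open here: the extension to autonomous flows with periodic orbits on the boundary, and whether the exponent can be lowered for autonomous flows.
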